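# How Few Minority Samples Does Muon Need? Optimal Finite-Sample Generalization on Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Vasudeva et al. (2025) proved that, on an imbalanced Gaussian mixture, spectral gradient flow has a smaller population squared loss than gradient flow when both are stopped at the same early time. They left finite samples and cross-entropy open. We treat both, in discrete time and with momentum, and bound the test classification error.

Let $S$ be the signal-to-noise ratio, $d$ the dimension and $n$ the sample size. In high dimension, with a fixed number of classes, early-stopped spectral descent learns rare classes once they have many more than $d/S^2$ samples, however large the other classes are. With squared loss and two equally rare classes, it attains the minimax error exponent, including its constant. In contrast, in the presence of a large class, gradient descent needs order $(n+d)/S^{3/2}$ minority samples. This lower bound holds simultaneously for all stopping times and all step-size schedules below the inverse of the top data eigenvalue. For cross-entropy we prove it in an overparameterized regime.

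## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its averaged gradient. Without averaging it becomes spectral gradient descent (SpecGD), which is steepest descent in the spectral norm (Carlson et al., 2015; Bernstein and Newhouse, 2024). The polar factor discards singular values, so one expects it to help classes that contribute little to the gradient.

Vasudeva et al. (2025) made this precise for a Gaussian mixture with orthogonal means of norm $\mu$. Under conditions on the class priors, their main theorem shows that spectral flow leads gradient flow by $\mu t/4$ in minority loss and by $\mu t/2$ in balanced loss. This holds until the time $t^\star$ at which the minority component saturates.

The theorem leaves three issues unresolved. Its proof needs jointly diagonalizable moment matrices, which excludes finite samples and cross-entropy. It compares the methods at equal times, so gradient descent (GD) might catch up by running longer. Finally, a gap in squared loss need not be a gap in accuracy. Later work studies associative memories and matrix-valued inputs (App. B), but to our knowledge does not answer the following question: **does spectral descent learn a rare class from fewer samples than GD, however GD is stopped?**

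**Finite Samples and Cross-Entropy.** We characterize the early trajectory on the empirical loss (Proposition 1) and bound the test error of every class (Theorem 1). Neither result restricts the imbalance ratio or the ratio $n/d$. The population limit recovers the loss gaps above with better constants.

**A Separation at Every Stopping Time.** We show that the minority error of GD stays near $1/2$ or above along its whole trajectory, at sample sizes where the error of SpecGD vanishes (Theorem 2 and Corollary 1).

**Optimality.** A lower bound for arbitrary learners (Theorem 3) matches the error exponent of squared-loss SpecGD.

## 2 Linear Model on Class-Imbalanced Data

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. The matrix $\operatorname{polar}(A)$ is obtained by setting the nonzero singular values of $A$ to one. Constants $C$, and those implicit in $\lesssim$, are absolute. Let $\Pi=I-\mathbf 1\mathbf 1^\top/k$.

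**Data Model.** There are $k\ge2$ classes. As in Vasudeva et al. (2025), after rescaling the noise to unit variance,

$$x\mid y=c\ \sim\ \mathcal N(\mu_c,I_d),\qquad \mu_1,\dots,\mu_k\text{ orthogonal},\qquad \|\mu_c\|^2=\mu^2=S\ge1. \tag{DM}$$

We observe $n_c$ independent samples of class $c$, where $n_1\ge\dots\ge n_k\ge1$. Thus class $k$ is the minority. Let $n=\sum_c n_c$ and $p_c=n_c/n$. Let $M$ be the matrix whose rows are the empirical class means $m_c$, and let $\Sigma=\frac1n\sum_i x_ix_i^\top$. Define

$$r_c=\sqrt{S+\frac d{n_c}},\qquad a_c=\frac S{r_c},\qquad \lambda_c=p_cr_c,\qquad t_c=\frac1{r_c+1/\lambda_c}=\frac{n_cr_c}{Sn_c+n+d}.$$

Here $r_c$ is the typical norm of $m_c$, and $a_c$ is the typical component of $\mu_c$ along $m_c$. The sequence $r_c$ is nondecreasing in $c$, and the other three are nonincreasing. Put $t^\star=t_k$; as $n\to\infty$ with fixed priors, this becomes the population saturation time. Finally, let

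$$D=\operatorname{diag}(r_c),\qquad \Lambda=\operatorname{diag}(\lambda_c),\qquad O=\operatorname{polar}(D^{-1}M).$$

For $W\in\mathbb R^{k\times d}$ with rows $w_c$, and a fresh point $x$ of class $c$, define

$$\mathrm{Err}_c(W)=\Pr\Big(w_c\cdot x\le\max_{j\ne c}w_j\cdot x\Big),\qquad \mathcal L_c(W)=\tfrac12\mathbb E\|e_c-Wx\|^2.$$

**Optimizers.** Let $G(W)$ be the negative gradient of the unweighted empirical loss. This is either the average of $\frac12\|e_{y_i}-Wx_i\|^2$ or the average softmax cross-entropy (CE). All runs start at $W_0=0$.

- A *spectral run* is $W_{s+1}=W_s+\eta_s\operatorname{polar}(B_s)$, where $B_s$ is a convex combination of $G(W_0),\dots,G(W_s)$. The weights and the steps $\eta_s>0$ are deterministic. This includes SpecGD and exact Muon with heavy-ball or Nesterov momentum. After $T\ge1$ steps, we write $t=\sum_{s<T}\eta_s$ and $\tau=t/t^\star$.
- A *Euclidean run* is $W_{s+1}=W_s+\eta_sG(W_s)$ with arbitrary $\eta_s\in[0,1/\|\Sigma\|]$. Every point of gradient flow, and hence of normalized gradient flow, is a limit of such iterates.

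## 3 Theoretical Analysis

**Evolution of $W_t$.** The update direction will turn out to be close to $QO$, where

$$Q=I\quad\text{(squared loss)},\qquad Q=\operatorname{polar}(\Pi\Lambda)\quad\text{(CE)}.$$

The second matrix has an explicit form for arbitrary class sizes. Let $\kappa_c=\sum_j\min\{1,\lambda_c^2/\lambda_j^2\}$, a soft count of the classes at least as rare as $c$.

**Lemma 1.** *Let $q(s)$ be the probability vector with $q_j(s)\propto(\lambda_j^2+s^2)^{-1}$. For CE,*

$$Qe_c=e_c-\frac2\pi\int_0^\infty\frac{\lambda_c}{\lambda_c^2+s^2}\,q(s)\,ds .$$

*Moreover, $Q_{cc}-Q_{jc}\ge1-1/\kappa_c$ for $j\neq c$, and $\|Qe_k\|^2=1-1/\kappa_k$.*

Accordingly, set $\gamma_c=1$ for squared loss and $\gamma_c=1-1/\kappa_c$ for CE. We have $\gamma_c\ge1/2$ for all $c<k$, and also for $c=k$ when $n_{k-1}=n_k$. For Zipf counts $n_c\propto1/c$, every $\gamma_c$ is at least $1-3/k$. The last identity in the lemma shows that, with CE, a single class much rarer than all others gets almost no margin from $Q$.

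Fix $\delta\in(0,1/2)$ and define

$$K=k+\log\frac1\delta,\qquad \omega=\sqrt{\frac{kK}{Sn_k}},\qquad \zeta=\frac{\sqrt{nd}}{Sn_k+n+d}.$$

For suitable absolute constants $C,c_0>0$, our accuracy parameter is

$$\varepsilon=C\big(\omega+\sqrt k\,\zeta\tau\big)^{c_0}\quad\text{(squared loss)},\qquad \varepsilon=C\big(\omega+k^{3/2}\tau\big)\quad\text{(CE)}.$$

**Proposition 1.** *With probability at least $1-\delta$, every spectral run with $\tau\le1$ satisfies $\|W_T/t-QO\|\le\varepsilon$.*

The rows of $O$ are close to $m_c/\|m_c\|$, so squared-loss SpecGD behaves like the classifier built from normalized class means. Note that $\zeta\le\min\{\sqrt{d/n},\sqrt{n/d}\}$. For squared loss, the result therefore covers the whole window $(0,t^\star]$ when $\omega$ is small and either $n\gg kd$ or $d\gg kn$.

**Generalization of SpecGD vs. (N)GD.** Our main results are the following two theorems.

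**Theorem 1 (Spectral descent).** *Assume (DM), and fix a spectral run with $\tau\le1$ and $\varepsilon<1$. With probability at least $1-\delta$, every class with $\gamma_c>\varepsilon$ satisfies*

$$\mathrm{Err}_c(W_T)\le(k-1)\,\Phi\Big(-(\gamma_c-\varepsilon)\frac{S}{\sqrt{2(S+d/n_c)}}\Big).$$

*For squared loss, also $\mathcal L_c(W_T)\le\frac12-(1-\varepsilon)a_ct+\frac12(S+k)t^2$.*

**Theorem 2 (Euclidean descent).** *Assume (DM). Let $L=\log((n+d)S/\delta)$, and define*

$$\theta=\frac{Sn_k}{(n+d)\,t_1},\qquad \xi=\sqrt{\frac{S(k+L)}d}+\begin{cases}0&\text{(squared loss)},\\ k^2\sqrt S\,(n+L)/d&\text{(CE)}.\end{cases}$$

*With probability at least $1-\delta$, every iterate $W$ of every Euclidean run, and every limit of such iterates, satisfies*

$$\mathrm{Err}_k(W)\ge\tfrac12-C(\theta+\xi).$$

*If $Sn_1\ge n+d$, then $\theta\le2S^{3/2}n_k/(n+d)$.*

A single event covers all runs, so the bound holds even if the schedule and stopping time are tuned on the test distribution.

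**Optimality.** The next bound applies to every learner, linear or not.

**Theorem 3 (All learners).** *Let $d\ge k+3$ and $\bar n=(n_{k-1}+n_k)/2$. For every learner, there are means satisfying (DM) for which some class has expected test error at least $\Phi(-\bar a/\sqrt2)$, where*

$$\bar a^2=\frac{S(S\bar n+1)}{S\bar n+d-k-1}.$$

**Corollary 1.** *Fix $k\ge3$. Consider a sequence of problems with*

$$n_{k-1}=n_k,\qquad S\to\infty,\qquad S\log(n+d)=o(d),\qquad n_kS^2/d\to\infty .$$

*Stop a spectral run at $\tau\le1$, with $\zeta\tau\to0$ for squared loss and $\tau\to0$ for CE.*

1. *The run satisfies $\max_c\mathbb E\,\mathrm{Err}_c\le\exp(-(1-o(1))\gamma_k^2a_k^2/4)\to0$. The minimax risk is at least $\exp(-(1+o(1))a_k^2/4)$. In particular, the squared-loss exponent is optimal.*
2. *Suppose also that $Sn_1\ge n+d$ and $n_k=o((n+d)/S^{3/2})$. For CE, suppose in addition that $n\sqrt S=o(d)$. Then, with probability tending to one, every iterate of every Euclidean run has $\mathrm{Err}_k\ge\frac12-o(1)$.*

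For example, all these conditions hold, for both losses, when $k=3$, $d=S^2$, $n_1=2S$ and $n_2=n_3=S^{1/4}$.

**Comparison with the Population Theorem.** For squared loss, a Euclidean run of total step length $s$ has $\|w_c\|\le sp_c\|m_c\|$ (App. A.5). Hence $\mathcal L_c\ge\frac12-\mu sp_c\|m_c\|$. Together with Theorem 1 and Lemma 2(a) below, this gives a finite-sample loss gap:

$$\mathcal L_c^{\rm GD}-\mathcal L_c^{\rm Spec}\ \ge\ (1-\varepsilon)a_ct-\tfrac12(S+k)t^2-(1+\varepsilon)\mu\lambda_cs. \tag{1}$$

Vasudeva et al. use noise level $\sigma$, mean norm $\mu_0=\sigma\mu$, and a common time $t_0$. In our units, $t=\sigma t_0$ and $s=\sigma^2t_0$. Let $n\to\infty$ with fixed priors. Then $\varepsilon\to0$, and in the limit $t\le t^\star\le\mu p_k$. So the right side of (1) tends to at least

$$\mu_0t_0\Big(1-\tfrac12(S+k)p_k-\mu_0p_c\Big).$$

Their Theorem 1 assumes $p_k\le1/(5S+6k)$ and $k\ge3\mu_0$. Under these hypotheses we obtain a minority gap of $0.84\,\mu_0t_0$ and a balanced gap of $0.56\,\mu_0t_0$, against their constants $1/4$ and $1/2$. This derivation does not use $S\ge1$.

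**Proof Sketch.** The usual additive perturbation bound for the polar factor divides by the smallest singular value. It is too weak here, because sampling errors in the large classes can exceed the entire minority gradient. Instead, we factor the gradient as $(I+E_1)AO(I+E_2)$, where $\operatorname{polar}(A)=Q$ and the sizes of $E_1,E_2$ do not depend on the imbalance ratio. Polar factors are stable under such multiplicative perturbations, a fact due to R.-C. Li (1997).

For GD, we show that $w_1-w_k$ stays almost orthogonal to $\mu_k$. Test noise then decides between classes $1$ and $k$. For squared loss, we remove the minority mean and bound all spectral filters at once. For CE, we couple the run to one whose Gram matrix equals its expectation.

## 4 Discussion and Outlook

In this model, the advantage of spectral descent is statistical and cannot be removed by changing GD's clock. GD gives the minority a score that is small compared with the noise in the majority score. Spectral descent equalizes the scale of the rows, which leaves only the unavoidable error of estimating the class means. It does so without any class reweighting. App. C lists the cases that remain open.

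# Appendix

## A Proofs

Dividing $\delta$ by a constant changes only $C$, so we freely intersect a bounded number of events of probability $1-\delta$.

### A.1 Properties of the Sample

We use the following standard bound (Vershynin, 2018, Theorem 4.6.1). An $N\times N'$ standard Gaussian matrix $\Gamma$ satisfies, with probability at least $1-2e^{-u}$,

$$\|\Gamma^\top\Gamma-NI\|\lesssim\sqrt{N(N'+u)}+N'+u,\qquad\text{and hence}\qquad\|\Gamma\|^2\lesssim N+N'+u. \tag{2}$$

Let $X_c$ be the data matrix of class $c$. An orthogonal transformation of its rows produces the row $\sqrt{n_c}\,m_c=\sqrt{n_c}\,\mu_c+z_c$ and $n_c-1$ further rows. These further rows and the $z_c$ are independent standard Gaussian vectors. Stack the $z_c$ in $Z_0$ and the further rows in $Z$. With $P=\operatorname{diag}(p_c)$,

$$\Sigma=M^\top PM+\Sigma_w,\qquad \Sigma_w=\tfrac1nZ^\top Z=\tfrac1n\sum_i\tilde x_i\tilde x_i^\top,\qquad \tilde x_i=x_i-m_{y_i}.$$

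Let $U$ have rows $\mu_c/\mu$. Set $\mu_c^\perp=(I-O^\top O)\mu_c$ and $\nu=\sqrt{K/(Sn_k+d)}$. The definitions give

$$\sqrt k\,\nu\le\omega,\qquad \mu\nu\le a_k\omega,\qquad \max\{\|D\|,\|\Lambda^{-1}\|\}\le\frac1{t^\star},\qquad \frac{\lambda_c}{t_c}=\frac{Sn_c+n+d}n. \tag{3}$$

**Lemma 2.** *Suppose $\nu$ is below a small absolute constant. With probability at least $1-\delta$, the following hold for all $c$.*

- *(a) $M=DHO$, where $OO^\top=I$, $H$ is symmetric, and $\|H-I\|\lesssim\nu$.*
- *(b) $\|O\mu_c-a_ce_c\|\lesssim\mu\nu$ and $\|\mu_c^\perp\|^2\lesssim S(d+K)/(Sn_k+d)$.*
- *(c) $\|\Sigma_w\|\lesssim\lambda_k/t^\star$ and $\|O(\Sigma_w-I)\|\lesssim(\nu+\zeta)\lambda_k/t^\star$.*
- *(d) $\|X_c\|^2\lesssim n_cr_k^2$ and $\|\Sigma\|\lesssim\lambda_1/t_1$.*

*Proof.* We apply (2) with $u=CK$ at most a constant times $k$ times.

(a) Write $D^{-1}M=AU+NZ_0$, where $A=\operatorname{diag}(\mu/r_c)$ and $N=\operatorname{diag}((Sn_c+d)^{-1/2})$. Then $A^2+dN^2=I$. The positive polar factor $H$ of $D^{-1}M$ satisfies

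$$H^2-I=AUZ_0^\top N+NZ_0U^\top A+N(Z_0Z_0^\top-dI)N.$$

Since $\|Z_0U^\top\|\lesssim\sqrt K$ and $\|Z_0Z_0^\top-dI\|\lesssim\sqrt{dK}+K$, this has norm $\lesssim\nu$.

(b) The first bound follows from $O\mu_c=H^{-1}(a_ce_c+\mu NZ_0U^\top e_c)$ and $a_c\le\mu$. The second follows from $\|\mu_c^\perp\|^2\le\min\{S,\|z_c\|^2/n_c\}$ and $\|z_c\|^2\lesssim d+K$.

(c) We have $n\|\Sigma_w\|\lesssim n+d+K$ and $K=\nu^2(Sn_k+d)$, which gives the first bound. Next, $O$ is independent of $Z$. In an orthonormal basis extending the rows of $O$, write $Z=[Z_1\ Z_2]$. The blocks of $nO(\Sigma_w-I)$ are $Z_1^\top Z_1-nI$ and $Z_1^\top Z_2$. Given $Z_1$, the latter is distributed as $(Z_1^\top Z_1)^{1/2}$ times a $k\times(d-k)$ standard Gaussian matrix. Both blocks therefore have norm

$$\lesssim\sqrt{(n+K)(d+K)}\lesssim(\zeta+\nu)(Sn_k+n+d).$$

(d) By (a) and (2), $\|X_c\|^2\lesssim n_cr_c^2+n_c+d+K\lesssim n_cr_k^2$. Also $\|\Sigma\|\lesssim p_1r_1^2+\|\Sigma_w\|\lesssim\lambda_1/t_1$. ∎

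**Rotation Principle.** Condition on $M$. Fix a set $\mathcal I$ of classes, let $\mathcal V=\operatorname{span}\{m_c:c\in\mathcal I\}^\perp$, and fix $y\in\mathcal V$. Consider any family of vectors $v$ computed in a rotation-equivariant way from $(m_c)_{c\in\mathcal I}$ and the residuals $\tilde x_i$.

An independent uniform orthogonal map of $\mathcal V$ preserves the law of the residuals and fixes these means. Applying it to the residuals thus applies it to every $v$. Hence, when bounding the ratios $|v\cdot y|/\|v\|$, we may replace $y$ by $\|y\|\hat g$, where $\hat g$ is independent of the sample and uniform on the unit sphere of $\mathcal V$.

### A.2 Proof of Lemma 1

The SVD gives the standard representation

$$\operatorname{polar}(A)=\frac2\pi\int_0^\infty(AA^\top+s^2I)^{-1}A\,ds.$$

The vector $e_c-q(s)$ is orthogonal to $\mathbf 1$, and $(\Lambda^2+s^2I)q(s)$ is a multiple of $\mathbf 1$. Hence

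$$(\Pi\Lambda^2\Pi+s^2I)(e_c-q)=\Pi(\Lambda^2+s^2I)(e_c-q)=(\lambda_c^2+s^2)\Pi e_c.$$

For $A=\Pi\Lambda$, column $c$ of the integrand is therefore $\lambda_c(\lambda_c^2+s^2)^{-1}(e_c-q)$. The function $\frac2\pi\lambda_c/(\lambda_c^2+s^2)$ is a probability density on $(0,\infty)$, which proves the formula.

The margin bound follows from $q_j\ge0$ and

$$\frac1{q_c(s)}=\sum_j\frac{\lambda_c^2+s^2}{\lambda_j^2+s^2}\ge\kappa_c.$$

Finally, $Q^\top Q$ is the projection onto $(\Lambda^{-1}\mathbf 1)^\perp$. So $\|Qe_k\|^2=1-\lambda_k^{-2}/\sum_j\lambda_j^{-2}=1-1/\kappa_k$. ∎

### A.3 Proof of Proposition 1

We need a version of the bound of R.-C. Li (1997) that allows deficient rank, and include its proof.

**Lemma 3.** *For any matrix $A$, if $\|E_1\|_F,\|E_2\|_F\le1/2$, then*

$$\big\|\operatorname{polar}\big((I+E_1)A(I+E_2)\big)-\operatorname{polar}(A)\big\|_F\le3(\|E_1\|_F+\|E_2\|_F).$$

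*Proof.* By transposition and the triangle inequality, it suffices to treat $E_2=0$. For $s\in[0,1]$, the matrices $A_s=(I+sE_1)A$ have the same row space. Restricting to it, we may assume they have full column rank $r$, so that their polar factors are smooth in $s$.

We have $\dot A_s=FA_s$, where $F=E_1(I+sE_1)^{-1}$ and $\|F\|_F\le2\|E_1\|_F$. Differentiate the polar decomposition in singular bases of $A_s$, with singular values $\sigma_i$. The top $r\times r$ block of the derivative of $\operatorname{polar}(A_s)$ is skew-symmetric, while the derivative of the positive factor is symmetric. Solving for the former, the entries of $\frac d{ds}\operatorname{polar}(A_s)$ are

$$\frac{\sigma_jF_{ij}-\sigma_iF_{ji}}{\sigma_i+\sigma_j}\quad(i,j\le r),\qquad F_{ij}\quad(i>r\ge j).$$

Its Frobenius norm is at most $\sqrt2\|F\|_F\le3\|E_1\|_F$. Integrate over $s$. ∎

We apply the lemma as follows. Suppose $B=(I+E)A(HO+R)$ with $A\in\mathbb R^{k\times k}$. Then $B=(I+E)AO(I+E_2)$ with $E_2=O^\top((H-I)O+R)$. Thus

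$$\|\operatorname{polar}(B)-\operatorname{polar}(A)O\|_F\le3\big(\|E\|_F+\|H-I\|_F+\|R\|_F\big) \tag{4}$$

whenever the right side is at most one.

Every iterate up to step $T$ has norm at most $t$, so the proposition is trivial if $\varepsilon\ge2$. Taking $C$ large, we may therefore assume that the expression in parentheses in the definition of $\varepsilon$ is small. We work on the event of Lemma 2.

**Squared loss.** Here $G(W)=(I-WM^\top)PM-W\Sigma_w$ and $PM=\Lambda HO$. Let $W=uO+\Delta$, where $0\le u\le t$ and $u<t^\star$. Put

$$\Omega=I-uD-u\Lambda^{-1}=\operatorname{diag}(1-u/t_c).$$

Expanding gives $G(W)=(\Omega-F)\Lambda HO+R_0$, where

$$F=\big(u(H-I)+\Delta O^\top H\big)D,\qquad R_0=u(H-I)O-uO(\Sigma_w-I)-\Delta\Sigma_w .$$

Let $y_0=\omega+\sqrt k\,\zeta\tau$. By (3) and Lemma 2,

$$\|F\|_F+\|R_0\|_F/\lambda_k\lesssim y_0+\|\Delta\|_F/t^\star.$$

Apply (4) with $A=\Omega\Lambda$, $E=-F\Omega^{-1}$ and $R=A^{-1}(I+E)^{-1}R_0$. Since $\operatorname{polar}(A)=I$, there is an absolute $C_0\ge2$ such that

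$$\|\operatorname{polar}(G(W))-O\|_F\le C_0\,\frac{y_0+\|\Delta\|_F/t^\star}{1-u/t^\star} \tag{5}$$

whenever the right side is at most one.

Now define

$$\tau_s=\sum_{i<s}\frac{\eta_i}{t^\star},\qquad b_s=\|\operatorname{polar}(B_s)-O\|_F,\qquad y_s=y_0+\sum_{i<s}(\tau_{i+1}-\tau_i)b_i.$$

Because $G$ is affine, $B_s=G(\overline W)$ for a convex combination $\overline W$ of $W_0,\dots,W_s$. We can write $\overline W=uO+\Delta$ with $u\le\tau_st^\star$ and $\|\Delta\|_F\le(y_s-y_0)t^\star$. So (5) gives $b_s\le C_0y_s/(1-\tau_s)$, provided this bound is at most one. In that case, if $\tau_{s+1}<1$,

$$y_{s+1}\le y_s\Big(1+C_0\frac{\tau_{s+1}-\tau_s}{1-\tau_s}\Big)\le y_s\Big(\frac{1-\tau_s}{1-\tau_{s+1}}\Big)^{C_0}.$$

Let $c_0=1/(C_0+2)$ and $h=y_0^{c_0}$. We may assume $C_0h\le1$. By induction, for every $s<T$ with $\tau_s\le1-h$,

$$y_s\le y_0(1-\tau_s)^{-C_0},\qquad b_s\le C_0y_0h^{-C_0-1}=C_0h\le1.$$

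The remaining steps have total length at most $ht^\star$, and they exist only if $\tau\ge1/2$. Each of their directions is within $2$ of $O$ in spectral norm. Thus $\|W_T/t-O\|\le(C_0+4)h$.

**Cross-entropy.** Let $\varphi(v)=\operatorname{softmax}(v)-\mathbf 1/k$. This map is 1-Lipschitz, vanishes at zero, and takes values in $\mathbf 1^\perp$. The residuals sum to zero within each class, so

$$G(W)=(\Pi-F)\Lambda HO-R_0,\qquad R_0=\frac1n\sum_i\big(\varphi(Wx_i)-\varphi(Wm_{y_i})\big)\tilde x_i^\top,$$

where column $c$ of $F$ is the class-$c$ average of $\varphi(Wx_i)$. If $\|W\|\le t$, Lemma 2 gives

$$\|Fe_c\|^2\le\frac{kt^2\|X_c\|^2}{n_c}\lesssim k\tau^2,\qquad \|R_0\|_F\le\sqrt k\,t\,\|\Sigma_w\|\lesssim\sqrt k\,\tau\lambda_k .$$

Also $\mathbf 1^\top F=0$ and $\mathbf 1^\top R_0=0$. These properties survive convex combinations, so each $B_s$ has the same form.

Let $J=I-\mathbf 1e_k^\top$. Since $J\mathbf 1=0$, we have $F=FJ\Pi+F\mathbf 1e_k^\top$. Therefore

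$$B_s=(I+E)\Pi\Lambda HO-R_1,\qquad E=-FJ,\qquad R_1=R_0+\lambda_kF\mathbf 1e_k^\top HO,$$

and $\|E\|_F+\|R_1\|_F/\lambda_k\lesssim k^{3/2}\tau$.

Since $\mathbf 1^\top(I+E)=\mathbf 1^\top$, the columns of $(I+E)^{-1}R_1$ lie in $\mathbf 1^\perp$. Hence

$$B_s=(I+E)\Pi\Lambda(HO+R),\qquad R=-\Lambda^{-1}(I+E)^{-1}R_1.$$

By (4), $\|\operatorname{polar}(B_s)-QO\|_F\lesssim\omega+k^{3/2}\tau$. Averaging over the steps completes the proof. ∎

### A.4 Proof of Theorem 1

A spectral run is rotation-equivariant. Apply the rotation principle with $\mathcal I=[k]$ and $y=\mu_c^\perp$; if $d=k$, this vector is zero. For a fixed vector $w$, with probability at least $1-\delta/k^2$,

$$|w\cdot\hat g|\lesssim\|w\|\sqrt{K/(d+K)}.$$

This is trivial for $d\le2K$, and follows from concentration on the sphere otherwise. By Lemma 2(b) and a union bound, $|w_j\cdot\mu_c^\perp|\lesssim t\mu\nu$ for all $j,c$.

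Write $\mu_c=O^\top O\mu_c+\mu_c^\perp$. Lemma 2(b), Proposition 1 and (3) give, after enlarging the constant in $\varepsilon$,

$$|w_j\cdot\mu_c-ta_cQ_{jc}|\le ta_c\|W_T/t-QO\|+Ct\mu\nu\le\tfrac12\varepsilon ta_c.$$

By Lemma 1, $(w_c-w_j)\cdot\mu_c\ge(\gamma_c-\varepsilon)ta_c$ for $j\ne c$. Moreover $\|w_c-w_j\|\le\sqrt2\,t$. So class $j$ ties or beats class $c$ on a class-$c$ test point with probability at most $\Phi(-(\gamma_c-\varepsilon)a_c/\sqrt2)$. Summing over $j$ proves the error bound.

The loss bound follows from $\|W_T\|\le t$ and

$$\mathcal L_c(W)=\tfrac12-w_c\cdot\mu_c+\tfrac12\|W\mu_c\|^2+\tfrac12\|W\|_F^2.\qquad∎$$

### A.5 Proof of Theorem 2

If $Sn_1\ge n+d$, then $t_1\ge1/(2\mu)$, which gives the last assertion.

For the main assertion, we may assume that $\xi$ is below a small constant. Then $d\ge C(k+L)$ and $\mu\nu\le\xi$, so Lemma 2 applies. Let $v=w_1-w_k$. If $v=0$ the error is one, and otherwise $\mathrm{Err}_k\ge\Phi(v\cdot\mu_k/\|v\|)$. It therefore suffices to prove, for all runs at once,

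$$|v\cdot\mu_k|\lesssim(\theta+\xi)\|v\|. \tag{6}$$

This inequality also passes to limits. Write $\ell=\|\Sigma\|$.

#### Squared loss

We use the spectral-filter description of GD (see Yao et al., 2007). The rows of $W_T$ are $w_c=f_T(\Sigma)p_cm_c$, where

$$f_T(x)=\sum_{s<T}\eta_s\prod_{s<i<T}(1-\eta_ix),\qquad xf_T(x)=1-\prod_{s<T}(1-\eta_sx).$$

Call $f\ge0$ a *filter* if $f$ is nonincreasing and $xf(x)$ is nondecreasing. On $[0,\ell]$, $f_T$ is a filter. It is also nondecreasing in $T$, and at most $\min\{1/x,\sum_{s<T}\eta_s\}$.

**Lemma 4.** *Let $A\succeq0$ be $d\times d$, with its positive eigenvalues in $N$ dyadic intervals, and let $b\in\operatorname{range}(A)$. Let $\hat g$ be uniform on the unit sphere of a subspace of dimension at least $d/2$. With probability at least $1-\delta$, all filters $f$ on the positive spectrum of $A$ satisfy*

$$|\hat g\cdot f(A)b|\lesssim\sqrt{(N+\log(1/\delta))/d}\;\|f(A)b\|.$$

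*Proof.* First take a standard Gaussian vector $g$. Work in an eigenbasis ordered by increasing eigenvalue. For each dyadic block $I$ with $b_I\ne0$, let $Y_I$ be the largest absolute initial partial sum of $(b_ig_i)_{i\in I}$, divided by $\|b_I\|$. Doob's inequality gives $\mathbb EY_I^2\le4$.

On a block, a filter is nonincreasing and varies by at most a factor of two. Summation by parts bounds the block's contribution to $g\cdot f(A)b$ by $2Y_I\|(f(A)b)_I\|$. By Cauchy–Schwarz,

$$\mathbb E\sup_f\frac{|g\cdot f(A)b|^2}{\|f(A)b\|^2}\le16N.$$

By Jensen's inequality, projecting $g$ onto the subspace does not increase this expectation. The length and direction of the projection are independent, so the corresponding expectation for $\hat g$ is at most $32N/d$. The unsquared supremum is a 1-Lipschitz function of $\hat g$, and concentration on the sphere finishes the proof. ∎

*Step 1: two uniform bounds.* Abbreviate $m=m_k$ and $p=p_k$. Put $b=p_1m_1-pm$ and $\Sigma^0=\Sigma-pmm^\top$, so that $v=f_T(\Sigma)b$.

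By App. A.1, each of $n\Sigma$ and $n\Sigma^0$ has the form $Y^\top Y$, where $Y$ has independent Gaussian entries of unit variance. Fix a square submatrix of $Y$ of maximal order $j$. Each of its rows lies within $\delta/j$ of the span of the others with probability at most $\delta/j$. The squared Frobenius norm of its inverse is the sum of the inverse squares of these distances. Hence, with probability at least $1-\delta$, the smallest positive singular value of $Y$ is at least $\delta j^{-3/2}$. Together with Lemma 2(d), this shows that both spectra occupy $N\lesssim L$ dyadic intervals.

Apply Lemma 4 to $(\Sigma,b)$, using the rotation principle with $\mathcal I=[k]$. This gives $|v\cdot\mu_k^\perp|\lesssim\xi\|v\|$. Lemma 2(a,b) gives $\|O^\top O\mu_k-(S/r_k^2)m\|\lesssim\mu\nu$. Therefore

$$|v\cdot\mu_k|\le\frac S{r_k^2}|v\cdot m|+C\xi\|v\|. \tag{7}$$

Next apply Lemma 4 to $(\Sigma^0,p_1m_1)$, with $\mathcal I=[k-1]$ and $y$ the component of $m$ in $\mathcal V$. The other component of $m$ has norm $\lesssim\nu\|m\|$ by Lemma 2(a). So all filters satisfy

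$$|m\cdot f(\Sigma^0)p_1m_1|\le\epsilon_0\|m\|\,\|f(\Sigma^0)p_1m_1\|,\qquad \epsilon_0=C\sqrt{(k+L)/d}<\tfrac12. \tag{8}$$

*Step 2: restoring the minority mean.* Near $n=d$ the matrix $\Sigma$ is badly conditioned, so we regularize it within the proof. Let $\rho=4\epsilon_0^2p\|m\|^2<\ell$ and $\tilde x=(1-\rho/\ell)x+\rho$. For $x\in[0,\ell]$, we have $\tilde x\in[\rho,\ell]$ and $x\le\tilde x\le x+\rho$. Since $x/\tilde x$ is nondecreasing, $x\mapsto f_s(\tilde x)$ is again a filter.

Let $\tilde\Sigma$ and $\tilde\Sigma^0$ be the images of $\Sigma$ and $\Sigma^0$ under $x\mapsto\tilde x$. From $\tilde\Sigma\succeq pmm^\top$ and $\tilde\Sigma\succeq\rho I$, we get

$$p\,m^\top\tilde\Sigma^{-1}m\le1,\qquad \|p\tilde\Sigma^{-1}m\|\le\sqrt{p/\rho}=\frac1{2\epsilon_0\|m\|}. \tag{9}$$

Let $u_s=f_s(\tilde\Sigma)p_1m_1$ and $u_s^0=f_s(\tilde\Sigma^0)p_1m_1$. Their difference $\Delta_s=u_s-u_s^0$ obeys

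$$\Delta_{s+1}=(I-\eta_s\tilde\Sigma)\Delta_s-\eta_s(1-\rho/\ell)(m\cdot u_s^0)\,pm .$$

By (8) and monotonicity in $s$, we have $|m\cdot u_s^0|\le\beta:=\epsilon_0\|m\|\|u_T^0\|$ for all $s\le T$. Unrolling the recursion gives $\Delta_T=F(\tilde\Sigma)pm$ for a polynomial $F$ with $|F(x)|\le\beta f_T(x)\le\beta/x$ on $(0,\ell]$.

By (9), $|m\cdot\Delta_T|\le\beta$ and $\|\Delta_T\|\le\|u_T^0\|/2$. Thus $\|u_T^0\|\le2\|u_T\|$, and

$$|m\cdot u_T|\le2\beta\le4\epsilon_0\|m\|\|u_T\|. \tag{10}$$

*Step 3: removing the regularization.* Let $u'=f_T(\tilde\Sigma)pm$ and $\tilde v=u_T-u'=f_T(\tilde\Sigma)b$. The filter properties give

$$0\le f_T(x)-f_T(\tilde x)\le(1-x/\tilde x)f_T(x)\le\sqrt{\rho/\tilde x}\,f_T(x).$$

Hence $\|\tilde v\|\le\|v\|$. By Cauchy–Schwarz and (9), also $|m\cdot(v-\tilde v)|\le2\epsilon_0\|m\|\|v\|$. Combining these with (10),

$$|m\cdot v|\le6\epsilon_0\|m\|\|v\|+\mathcal R,\qquad \mathcal R=|m\cdot u'|+4\epsilon_0\|m\|\|u'\|. \tag{11}$$

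*Step 4: comparing the two classes.* Let $h=\ell f_T(\ell)$. Then $h/\ell\le f_T(x)\le h/x$ on $(0,\ell]$, and (9) gives $\mathcal R\le3h$.

If $n\ge C_1d$ for a large constant $C_1$, then (2) gives $\Sigma\succeq\Sigma_w\succeq I/2$ with probability at least $1-\delta$. In that case $\mathcal R\lesssim hpr_k^2$. Since $n_kr_k^2\ge d$, we obtain for all $n$ and $d$ that

$$\mathcal R\lesssim\frac{h\,n_kr_k^2}{n+d}.$$

On the other hand, Lemma 2(a,d) gives $\|v\|\ge h\|b\|/\ell\gtrsim ht_1$. Thus $(S/r_k^2)\mathcal R\lesssim\theta\|v\|$. Substituting (11) into (7) and using $a_k\epsilon_0\lesssim\xi$ proves (6).

#### Cross-entropy

Let $\epsilon_1=\sqrt{(n+L)/d}$. Since $\xi$ is small, so is $k\epsilon_1$, and in particular $n\le d$.

*Step 1: an idealized sample.* Write the data matrix as $X=\mu YU+\Gamma$, where $Y$ holds the one-hot labels and $\Gamma$ is standard Gaussian. Let $\mathcal K=dI+SYY^\top$. Then

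$$XX^\top-\mathcal K=\mu YU\Gamma^\top+\mu\Gamma U^\top Y^\top+(\Gamma\Gamma^\top-dI).$$

We have $\|\mu\mathcal K^{-1/2}Y\|\le1$ and $\|\mathcal K^{-1/2}\|\le d^{-1/2}$. By (2), with probability at least $1-\delta$, the polar decomposition $\mathcal K^{-1/2}X=\hat H\hat O$ satisfies $\|\hat H-I\|\lesssim\epsilon_1$ and $\hat O\hat O^\top=I$.

Define $X^0=\mathcal K^{1/2}\hat O$ and $A=I+\hat O^\top(\hat H-I)\hat O$. Then $X=X^0A$. If $G^0$ denotes the negative gradient on $X^0$, it follows that $G(W)=G^0(WA)A$.

*Step 2: coupling.* Let $V_s$ be the run on $X^0$ with the same steps. Then

$$V_{s+1}A^{-1}=V_sA^{-1}+\eta_sG(V_sA^{-1})+(V_{s+1}-V_s)(A^{-1}-A).$$

The CE Hessian lies between $0$ and $\ell I$. So $W\mapsto W+\eta_sG(W)$ is nonexpansive in Frobenius norm, as in the stability argument of Hardt et al. (2016). Summing the errors and using $\|A-I\|\lesssim\epsilon_1$ gives

$$\|W_T-V_T\|_F\lesssim\epsilon_1\sum_{s<T}\|V_{s+1}-V_s\|_F. \tag{12}$$

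*Step 3: the idealized run.* Let $u_c=Ye_c/\sqrt{n_c}$ and $o_c=\hat O^\top u_c$. The $o_c$ are orthonormal. Since $\mathcal Ku_c=n_cr_c^2u_c$, we have $X^0o_c=r_cYe_c$, and the class-$c$ mean of $X^0$ is $r_co_c$. By induction,

$$V_s=\sum_c\frac{y_{c,s}}{r_c}\,\Pi e_c\,o_c^\top,\qquad y_{c,s+1}=y_{c,s}+\eta_sp_cr_c^2\,\psi(y_{c,s}),\qquad \psi(y)=\frac k{e^y+k-1},$$

with $y_{c,0}=0$.

We have $p_cr_c^2\le p_1r_1^2=\|\mathcal K\|/n\le2\ell$ and $|\psi'|\le1/2$. The scalar update is therefore nondecreasing both in $y$ and in $p_cr_c^2$. It follows that $y_{c,s}\le y_{1,s}$ for all $s$.

Set $\alpha_c=y_{c,T}/r_c$, so that $\alpha_c\le\alpha_1r_1/r_c\le\alpha_1$. Each $y_{c,s}$ is nondecreasing in $s$, so the sum in (12) is at most $k\alpha_1$. The rows of $W_T$ lie in the row space of $\hat O$. Thus

$$v=\hat O^\top(\alpha_1u_1-\alpha_ku_k+\Delta),\qquad\|\Delta\|\lesssim k\epsilon_1\alpha_1,\qquad\|v\|\ge\alpha_1/2 .$$

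*Step 4: the test margin.* We have $\hat O\mu_k=\hat H^{-1}(a_ku_k+z)$, where $z=\mathcal K^{-1/2}\Gamma\mu_k$. With probability at least $1-\delta$, $\|z\|\lesssim\mu\epsilon_1$ and $|u_1\cdot z|+|u_k\cdot z|\lesssim\mu\sqrt{L/d}$. This event does not depend on the run. Therefore

$$|v\cdot\mu_k|\lesssim\Big(\frac{a_kr_1}{r_k}+\mu\sqrt{L/d}+k\epsilon_1a_k+k\mu\epsilon_1^2\Big)\|v\|.$$

Since $r_k^2\ge d/n_k$, $r_1\le1/t_1$ and $n\le d$, we have $a_kr_1/r_k\le2\theta$. As $r_1\ge\mu$, this implies $a_k^2\le2\mu\theta$, and so $k\epsilon_1a_k\le\theta+k^2\mu\epsilon_1^2$. This proves (6). ∎

### A.6 Proof of Theorem 3

We reduce to the symmetric two-component problem, whose sharp rate is known from Ndaoud (2022), and give a direct argument.

Draw the orthogonal frame of means uniformly at random. Reveal $\mu_1,\dots,\mu_{k-2}$ and $\mu_{k-1}+\mu_k$ to the learner. Then $v=(\mu_{k-1}-\mu_k)/2$ is uniform on a sphere of radius $\mu/\sqrt2$ in a known subspace of dimension $d-k+1$. The only informative data are the projections onto this subspace of the $2\bar n$ samples of the last two classes. These have law $\mathcal N(\pm v,I)$. Let $\hat v$ be their signed average.

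Draw a test point from one of these two classes with equal probability, and let $x$ be its projection. The posterior probability of the sign $\pm$ is proportional to $\mathbb E_v\exp(v\cdot(2\bar n\hat v\pm x))$. This is an increasing function of $\|2\bar n\hat v\pm x\|$. So the Bayes rule is $\operatorname{sign}(\hat v\cdot x)$, and its error is $\mathbb E\Phi(-R)$, where $R=v\cdot\hat v/\|\hat v\|$.

We can write $R^2=\frac S2\cdot\frac{A/B}{1+A/B}$, where $A=(\sqrt{S\bar n}+\mathcal N(0,1))^2$ and $B\sim\chi^2_{d-k}$ are independent. Here $\mathbb E[A/B]=(S\bar n+1)/(d-k-2)$. Concavity of $x/(1+x)$ gives $\mathbb ER^2\le\bar a^2/2$.

The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing. Hence

$$\mathbb E\Phi(-R)\ge\mathbb E\Phi(-|R|)\ge\Phi(-\bar a/\sqrt2).$$

This bounds every learner's error averaged over frames and over the two classes. Some frame and some class have at least this error. ∎

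### A.7 Proof of Corollary 1

Since $a_k^{-2}=1/S+d/(S^2n_k)$, we have $a_k\to\infty$. Apply Theorem 1 with $\delta=e^{-a_k^2}$. Because $a_k^2/(Sn_k)\le S/d\to0$, we get $\omega\to0$ and hence $\varepsilon\to0$. Also $a_c\ge a_k$ and $\gamma_c\ge\gamma_k\ge1/2$. Thus

$$\mathbb E\,\mathrm{Err}_c\le e^{-a_k^2}+(k-1)e^{-(\gamma_k-\varepsilon)^2a_k^2/4}.$$

The minimax bound follows from Theorem 3, since $\bar a/a_k\to1$.

For the second claim, apply Theorem 2 with $\delta=1/d$. Then $L\lesssim\log(n+d)$, and the hypotheses give $\theta,\xi\to0$. ∎

## B Related Work

**Spectral Optimizers on Imbalanced Data.** The data model, the saturation time and the equal-rate mechanism are due to Vasudeva et al. (2025). Wang et al. (2025) and B. Li et al. (2026) study CE for associative memories with orthogonal embeddings. The latter show that Muon's update is close to the identity in task coordinates when items form large groups of equal frequency. Lemma 1 gives the initial update exactly, for arbitrary frequencies.

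Kim et al. (2026) obtain sharp one-step storage capacities for Gaussian embeddings and finite batches. Ruan et al. (2026) compare margins at matched loss. These analyses evaluate the model on a fixed set of inputs, whereas here the class directions must be estimated from noisy samples.

Braun et al. (2026) prove finite-sample test-error bounds for one-step and late-stage SpecGD, and compare them with late-stage GD. Their setting is balanced binary classification with matrix inputs and corrupted labels. Our results concern class imbalance, cover the whole GD trajectory, and include a matching bound for all learners.

**Imbalanced Gaussian Mixtures.** It is known that maximum-margin classifiers can fail on minority classes and that explicit margin adjustments help (Kini et al., 2021; Lyu et al., 2025; Mor and Carmon, 2025). Mor and Carmon give closed-form error approximations in a closely related multiclass model. Theorem 2 shows that neither early stopping nor step-size scheduling removes this failure. Buna et al. (2026) prove minimax optimality of early-stopped GD in a different mixture problem, with label flips and decaying covariance spectra.

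Normalizing classifier rows and using class means are established remedies for long-tailed data (Kang et al., 2020). Proposition 1 shows that spectral descent applies them implicitly.

## C Limitations and Open Questions

We assume a linear model, orthogonal means, isotropic noise, zero initialization, full batches and exact polar factors. Theorem 1 needs $Sn_k\gg k^2$, and we have not optimized the constants or the powers of $k$.

For CE, our window is shorter than $t^\star$ by a factor of order $k^{3/2}$. The guarantee for class $k$ also weakens when it is much rarer than every other class. The behavior of the empirical trajectory after this window remains open.

Theorem 2 does not cover Euclidean momentum or steps above $1/\|\Sigma\|$. In particular, it covers discrete normalized GD only while its effective step obeys that bound. Its CE part is informative only when $d\gg k^2n\sqrt S$, and we do not know how far this condition can be relaxed.
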